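# CORD: Curvature-Offset Rounding for Determinant Maximization under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study determinant maximization under a matroid constraint, the problem behind constrained MAP inference in determinantal point processes and constrained D-optimal design. For vectors in $\mathbb R^d$ and a matroid of rank $r$, let $k=\min\{r,d\}$. The best polynomial-time approximation factor known to us is $k^{O(k)}$, whereas the known hardness is only $c^k$ for a constant $c>1$. We close this gap with a deterministic algorithm whose factor is $e^{5k}$ for every matroid, and $e^{4k}$ when $r\le d$. In particular, D-optimal design has a constant-factor approximation under any matroid constraint. The algorithm adds a separable term to an entropy relaxation so that fractional points have a feasible direction of positive curvature, and follows these directions to an integral solution.

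## 1 Introduction

Selecting a few informative and mutually dissimilar items is a recurring task in machine learning, and determinants are a standard way to score the selection. In the presence of side constraints, the task can be written as

$$\mathrm{OPT}:=\max_{B\text{ base of }\mathcal M}\Big[f(B):=\sum_{S\subseteq B,\ |S|=k}\det K_S\Big].\tag{1}$$

Here $K$ is a rational positive semidefinite $n\times n$ matrix, and $K_S$ is its principal submatrix on $S$. The matroid $\mathcal M$ on $[n]$ has rank $r\ge k\ge1$ and is given by an independence oracle. If $K$ is the Gram matrix of $v_1,\dots,v_n\in\mathbb R^d$ and $k=\min\{r,d\}$, the Cauchy–Binet formula gives

$$f(B)=\det K_B\quad(r\le d),\qquad f(B)=\det\sum_{i\in B}v_iv_i^\top\quad(r\ge d).$$

Under a cardinality constraint, both objectives can be approximated within $e^{k}$ (Nikolov, 2015; Singh & Xie, 2018). Matroid constraints have proved harder. For $r\le d$, convex relaxations estimate the *value* of the optimum within $e^{O(r)}$ (Nikolov & Singh, 2016; Anari et al., 2018). They do not yield a good base efficiently, because the associated random rounding can succeed with exponentially small probability. The algorithms that do find a base lose a factor $k^{O(k)}$ (Brown et al., 2022a,b). This leaves open whether a single-exponential factor is achievable in polynomial time.

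We show that it is. Our method, Curvature-Offset Rounding of Determinants (CORD), performs local ascent on problems of the form

$$\max_{(x,q)\in Q}\big[\Phi(x,q):=H(q)+\Theta(x,q)\big].\tag{2}$$

The vector $x$ is a fractional version of $B$, the vector $q\le x$ is a fractional version of $S$, and $H$ is a concave extension of $\log\det K_S$. The *offset* $\Theta$ is separable. It is curved enough to overcome the concavity of $H$ in some feasible direction, yet it costs only $O(k)$ in the logarithm of the objective.

### 1.1 Motivating examples

**Determinantal point processes** (DPPs) give a set $S$ probability proportional to $\det K_S$ and are widely used for summarization (Kulesza & Taskar, 2012). Quotas on groups of items form a partition matroid (Celis et al., 2018). Finding the most likely summary that meets the quotas is problem (1) with $k=r$.

**D-optimal design and sensor selection** choose linear measurements to minimize the volume of a confidence ellipsoid (Joshi & Boyd, 2009). A matroid expresses budgets per site, nested budgets, or mutually exclusive sensor settings. Here $k=d$, and $r$ may be much larger than $d$.

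**Contributions.**

- We give a deterministic polynomial-time $e^{5k}$-approximation for problem (1), and an $e^{4k}$-approximation when $r=k$. This is optimal up to the constant in the exponent unless P = NP.
- We show that a solution of an entropy relaxation can be reduced to at most $3k$ fractional coordinates at a cost of $e^{O(k)}$.
- We show that negative correlation suffices to round the remaining coordinates without violating the matroid constraint.

**Paper organization.** Section 2 describes the distributions we use, and Section 3 studies the relaxation. Section 4 contains the two curvature theorems. Section 5 gives the algorithm and its guarantee, and Section 6 lists open questions. Proofs are in the Appendix.

## 2 Tilted determinantal distributions

Logarithms are natural, $0\log0=0$, and $h(a):=-a\log a-(1-a)\log(1-a)$. We write $x(T):=\sum_{i\in T}x_i$. We work under the following assumption, which Appendix D.4 removes.

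**Assumption 1.** $K$ is a positive definite integer matrix, and $k<n$.

Thus $\det K_S\ge1$ for every $S$. Let $\Gamma$ be the bit length of the integer $f([n])$. It is polynomial in the input size, and $\log f([n])\le\Gamma$.

The marginal vectors of distributions on $k$-subsets form the polytope $\Delta:=\{q\in[0,1]^n:q([n])=k\}$. For $q\in\Delta$, let $\mathcal S_q$ consist of the $k$-sets that contain every $i$ with $q_i=1$ and no $i$ with $q_i=0$. For $z\in\mathbb R^n_{>0}$, define

$$g_q(z):=\sum_{S\in\mathcal S_q}\det K_S\prod_{i\in S}z_i,\qquad \nu_{q,z}(S):=\frac{\det K_S\prod_{i\in S}z_i}{g_q(z)}\quad(S\in\mathcal S_q).$$

We call $\nu_{q,z}$ a *tilt*. We denote the mean of the indicator vector $\mathbf 1_S$ under it by $p$, and the covariance matrix by $L$.

**Lemma 1** (Consequences of real stability). *Every tilt satisfies:*

*(i) $L_{ii}=p_i(1-p_i)$ and $L\mathbf 1=0$;*

*(ii) $L_{ij}\le0$ for $i\ne j$;*

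*(iii) $L\preceq\operatorname{Diag}(p)$.*

These properties are well known. The first phase of the rounding uses (iii), and the second uses (ii).

## 3 Problem properties

For a distribution $\nu$ on $k$-sets and for $q\in\Delta$, let

$$J(\nu):=\sum_S\nu(S)\log\frac{\det K_S}{\nu(S)},\qquad H(q):=\max\{J(\nu):\nu\text{ has marginals }q\}.$$

**Lemma 2** (Properties of $H$).

*(i) $H$ is concave. If $|B|\ge k$, then $\max\{H(q):\operatorname{supp}q\subseteq B\}=\log f(B)$.*

*(ii) $|H(q)-H(q')|\le(\Gamma+2)\|q-q'\|_1^{1/2}$ for all $q,q'\in\Delta$.*

*(iii) Given rational $q\in\Delta$ and $\eta\in(0,1)$, one can compute $H(q)$ within $\eta$. One can also compute a rational $z$ whose tilt has $\|p-q\|_\infty\le\eta$, together with the exact $p$ and $L$. The time is polynomial in the input size, the bit length of $q$, and $\log(1/\eta)$.*

The covariance of a tilt controls how quickly $H$ bends.

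**Lemma 3** (Cost of moving the marginals). *Consider a tilt $\nu_{q,z}$. Let $\|\xi\|_1\le1/2$, $y=L\xi$ and $\alpha\in[0,1]$. Then $p+\alpha y\in\Delta$ and*

$$H(p+\alpha y)\ge H(p)-\alpha\langle y,\log z\rangle-\frac{\alpha^2}{2}\xi^\top L\xi-\alpha^2\|\xi\|_1^3 .$$

**Relation between the relaxed and the original optimum.** Let $P:=\{x\ge0:x(T)\le\operatorname{rk}(T)\ \forall T\subseteq[n]\}$ be the independent set polytope of $\mathcal M$. Define

$$Q:=\{(x,q):x\in P,\ q\in\Delta,\ q\le x\},\qquad G(x,q):=H(q)+\sum_iq_i\log x_i .$$

**Lemma 4** (Relaxation). *$Q$ has 0/1 vertices and $G$ is concave on $Q$. A rational point of $Q$ with $G(x,q)\ge\log\mathrm{OPT}-0.01$ can be found in polynomial time.*

For $x\in P$, let $F=F(x):=\{i:0<x_i<1\}$. Call $T$ *tight* if $x(T)=\operatorname{rk}(T)$. The directions that preserve all tight constraints form the subspace

$$U(x):=\{u\in\mathbb R^F:u(T\cap F)=0\text{ for every tight }T\}.$$

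**Lemma 5** (Free directions). *If $m=|F|\ge1$, then $\dim U(x)\ge m/2$. If equality holds, then $U(x)\subseteq\mathbf 1^\perp$.*

## 4 Directions of positive curvature

We use two instances $\Phi_j=H+\Theta_j$ of (2), with offsets

$$\Theta_1:=\sum_iq_i\log x_i+3\|q\|_2^2+\tfrac1{10}\|q\|_2^2,\qquad \Theta_2:=-2\sum_ih(x_i)+\tfrac1{10}\|q\|_2^2 .$$

Each ascent step preserves the ratios $q_i/x_i$ on $F$. In the second phase these ratios equal one. The common term $\frac1{10}\|q\|_2^2$ serves to make progress strict. Apart from that term, the curvature of $\Theta_j$ in a coordinate $q_i=a$ with $i\in F$ is

$$c_1(a):=\frac1a+6,\qquad c_2(a):=\frac2{a(1-a)} .$$

In view of Lemma 3, we need a feasible direction in which this curvature covers $\xi^\top L\xi$. Let $p\in(0,1)^m$, let $A\succeq0$ be an $m\times m$ matrix with $A_{ii}=p_i(1-p_i)$, and let $W\subseteq\mathbb R^m$ be a subspace. We call $\xi\in\mathbb R^m$ *$c$-admissible* if $y=A\xi$ is a nonzero vector of $W$ and

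$$\xi^\top A\xi\le\sum_ic(p_i)y_i^2,\qquad\|\xi\|_\infty\le2\max_ic(p_i)\,\|y\|_2 .\tag{3}$$

### 4.1 Many fractional coordinates

**Theorem 1.** *Assume that $A\preceq\operatorname{Diag}(p)$, $m>3\sum_ip_i$ and $\dim W\ge m/2$. Then a $c_1$-admissible vector exists.*

The term $1/a$ in $c_1$ is already supplied by the relaxation $G$. Only the constant $6$ has to be added, and its total price is $3\|q\|_2^2\le3k$. This is why the guarantee depends on neither $n$ nor $r$.

### 4.2 Few fractional coordinates

**Theorem 2.** *Assume that $A_{ij}\le0$ for $i\ne j$ and $A\mathbf 1\ge0$. Assume also that either $\dim W>m/2$, or $\dim W=m/2$ and $W\subseteq\mathbf 1^\perp$. Then a $c_2$-admissible vector exists.*

Theorem 2 differs from Theorem 1 in two ways.

**1.** Its condition on $W$ is exactly what Lemma 5 provides. It therefore applies until no fractional coordinate is left.

**2.** Its price is the entropy $2\sum_ih(x_i)$, which can be of order $k\log(n/k)$. Once the first phase has left at most $3k$ fractional coordinates, the price is $O(k)$.

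**Lemma 6** (Cost of switching offsets). *Let $(x,q)\in Q$ with $|F(x)|\le3k$. Obtain $x'$ from $x$ by setting $x_i'=q_i$ for $i\in F(x)$. Then $(x',q)\in Q$ and*

$$\Phi_2(x',q)\ge\Phi_1(x,q)-4.82\,k .$$

*If $r=k$, the constant $4.82$ can be replaced by $3.79$.*

### 4.3 Discussion of related works

**Rounding by curvature.** Moving in a direction along which the objective is convex is the principle of pipage rounding (Ageev & Sviridenko, 2004; Călinescu et al., 2011). Harvey & Olver (2014) applied it to matrix potentials. Pipage directions involve two coordinates, whereas ours may involve all of them. Discarding the large eigenvalues of a Hessian through a trace bound, as in the proof of Theorem 1, is an idea from discrepancy walks (Levy et al., 2017; Pesenti & Vladu, 2023).

**Matroid intersection.** The dimension count in Theorem 2 follows the iterative proof of the matroid intersection theorem (Lau et al., 2011). There, each matroid leaves at least half of the directions free. Here, a spectral subspace of a covariance matrix takes the place of the second matroid.

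## 5 Polynomial-time algorithm

Algorithm 1 uses the parameters

$$\Lambda=n(\Gamma+11),\quad\delta=\frac1{(200n\Lambda)^2},\quad\kappa=\frac{\delta^2}{3000n},\quad\rho=\frac\kappa{4n},\quad\eta=\Big(\frac{\rho^3}{8\Lambda}\Big)^2 .$$

It also uses two numerical operations. Each begins by writing $(x,q)$ as a convex combination of at most $2n+1$ vertices of $Q$ with positive weights.

- **Snap$(i)$** applies when $q_i$ is within $\delta$ of some $b\in\{0,1\}$. It deletes the vertices whose $q_i$-coordinate differs from $b$ and renormalizes the weights.
- **Grid** rounds the weights up or down to multiples of $1/\lceil(2n+1)/\eta\rceil$, keeping their sum equal to one.

These operations move the point by at most $\delta$ and $\eta$, respectively, in $\ell_\infty$. Every valid inequality of $Q$ that was tight remains tight.

> **Algorithm 1: CORD**
>
> Take $(x,q)$ from Lemma 4 and set $j=1$. Repeat:
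>
> 1. While some $q_i\in(0,\delta)\cup(1-\delta,1)$, apply Snap$(i)$ and then Grid.
> 2. Set $x_i=0$ whenever $q_i=0$. Let $F=F(x)$.
> 3. If $j=1$ and $|F|\le3k$, set $x_i=q_i$ for all $i\in F$, and set $j=2$.
> 4. If $F=\emptyset$, return any base containing $\operatorname{supp}x$.
> 5. Compute a tilt $\nu_{q,z}$ with $\|p-q\|_\infty\le\eta$, and its covariance $L$.
> 6. For $\xi$ supported on $F$, write $y=L\xi$. Let $u_i=x_iy_i/q_i$ on $F$ and $u_i=0$ elsewhere. Find a rational $\xi$ with $u_F\in U(x)$, $\|\xi\|_1=\rho$ and
> $$\sum_{i\in F}c_j(p_i)y_i^2+\tfrac1{10}\|y\|_2^2>\xi^\top L\xi+\kappa\|\xi\|_2^2 .\tag{4}$$
> 7. Let $\theta(\alpha)=\Theta_j(x+\alpha u,q+\alpha y)$. Choose the sign of $\xi$ so that $\theta'(0)-\langle y,\log z\rangle\ge-\eta$.
> 8. Take the largest $\alpha\in[0,1]$ with $x+\alpha u\in P$. Move to $(x+\alpha u,q+\alpha y)$ and apply Grid.

**Lemma 7** (One step). *Lines 5–8 are well defined, keep the point in $Q$, and increase $\Phi_j$ by at least $(\alpha^2-\frac12)\rho^3$.*

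A full step therefore makes inverse-polynomial progress. A shorter step loses very little and makes a new matroid constraint tight. This leads to the main result, which does not require Assumption 1.

**Theorem 3.** *There is a deterministic polynomial-time algorithm that, for every instance of (1), returns a base $B$ with*

$$f(B)\ge e^{-5k}\,\mathrm{OPT}.$$

*If $r=k$, then $f(B)\ge e^{-4k}\,\mathrm{OPT}$.*

**Corollary 1.** *Under any matroid constraint of rank $r$:*

*(i) the most likely base under a DPP can be approximated within $e^{4r}$;*

*(ii) for $r\ge d$, the D-optimality criterion $\det(\sum_{i\in B}v_iv_i^\top)^{1/d}$ can be approximated within $e^5$.*

Part (ii) also covers Bayesian D-optimal design with a prior precision matrix given as $\sum_la_la_l^\top$. It suffices to add the vectors $a_l$ as elements that belong to every base.

### 5.1 Discussion of related works

**Approximation factors.** The table lists the best guarantees known to us for general matroids.

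| Regime | Estimating OPT | Finding a base | Theorem 3 (finds a base) |
|---|---|---|---|
| $r\le d$ | $e^{O(r)}$ (Anari et al., 2018) | $r^{O(r)}$ (Brown et al., 2022a) | $e^{4r}$ |
| $r\gg d$ | $d^{O(d)}$ (Madan et al., 2020) | $d^{O(d)}$ (Brown et al., 2022b) | $e^{5d}$ |

In the second regime, Theorem 3 also improves the estimation factor. For partition and regular matroids, Ebrahimi et al. (2017) find a base within factors that grow with $n$. Theirs is the closest earlier result to our second phase. Brown et al. (2024) give an approximation scheme for spectral design objectives that runs in polynomial time for constant $d$.

**Hardness.** For some $c>1$, approximation within $c^d$ is NP-hard already for the uniform matroid of rank $r=d$ (Di Summa et al., 2015). Hence the exponent in Theorem 3 cannot be made $o(k)$ unless P = NP.

**Relaxations.** Our relaxation is an entropy form of the saddle-point programs of Nikolov & Singh (2016), Anari & Oveis Gharan (2017) and Madan et al. (2020), with the coupling $q\le x$. Reducing the number of fractional coordinates before rounding is due to Madan et al., who reach $O(d^2)$ without loss. Lemma 2(iii) is a simple case of known results on maximum-entropy distributions (Singh & Vishnoi, 2014; Straszak & Vishnoi, 2019), and we include a proof for completeness.

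## 6 Conclusions and future work

Unless P = NP, the best polynomial-time factor for determinant maximization under a matroid constraint is $e^{\Theta(k)}$, as it is under a cardinality constraint. We have not determined the best constant in the exponent. The running time is a polynomial of high degree and depends on the bit length of $K$, so a fast or strongly polynomial version would be of interest.

## References

- A. Ageev, M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.
- N. Anari, S. Oveis Gharan. A generalization of permanent inequalities and applications in counting and optimization. *STOC*, 2017.
- N. Anari, S. Oveis Gharan, A. Rezaei. Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes. *COLT*, 2016.
- N. Anari, S. Oveis Gharan, C. Vinzant. Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. *FOCS*, 2018.
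- J. Borcea, P. Brändén, T. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 2009.
- A. Brown, A. Laddha, M. Pittu, M. Singh, P. Tetali. Determinant maximization via matroid intersection algorithms. *FOCS*, 2022a. arXiv:2207.04318.
- A. Brown, A. Laddha, M. Pittu, M. Singh. Efficient determinant maximization for all matroids. Preprint, 2022b.
- A. Brown, A. Laddha, M. Singh. Maximizing the minimum eigenvalue in constant dimension. arXiv:2401.14317, 2024.
- G. Călinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.
- L. E. Celis, V. Keswani, D. Straszak, A. Deshpande, T. Kathuria, N. Vishnoi. Fair and diverse DPP-based data summarization. *ICML*, 2018.
- M. Di Summa, F. Eisenbrand, Y. Faenza, C. Moldenhauer. On largest volume simplices and sub-determinants. *SODA*, 2015.
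- J. Ebrahimi, D. Straszak, N. Vishnoi. Subdeterminant maximization via nonconvex relaxations and anti-concentration. *FOCS*, 2017.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- N. Harvey, N. Olver. Pipage rounding, pessimistic estimators and matrix concentration. *SODA*, 2014.
- S. Joshi, S. Boyd. Sensor selection via convex optimization. *IEEE Trans. Signal Process.*, 2009.
- A. Kulesza, B. Taskar. Determinantal point processes for machine learning. *Found. Trends Mach. Learn.*, 2012.
- L. C. Lau, R. Ravi, M. Singh. *Iterative Methods in Combinatorial Optimization*. Cambridge University Press, 2011.
- A. Levy, H. Ramadas, T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. *IPCO*, 2017.
- V. Madan, A. Nikolov, M. Singh, U. Tantipongpipat. Maximizing determinants under matroid constraints. *FOCS*, 2020. arXiv:2004.07886.
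- A. Nikolov. Randomized rounding for the largest simplex problem. *STOC*, 2015.
- A. Nikolov, M. Singh. Maximizing determinants under partition constraints. *STOC*, 2016.
- L. Pesenti, A. Vladu. Discrepancy minimization via regularization. *SODA*, 2023.
- M. Singh, N. Vishnoi. Entropy, optimization and counting. *STOC*, 2014.
- M. Singh, W. Xie. Approximate positive correlated distributions and approximation algorithms for D-optimal design. *SODA*, 2018.
- D. Straszak, N. Vishnoi. Maximum entropy distributions: bit complexity and stability. *COLT*, 2019.

# Appendix

## A Basic facts

**Fact 1** (Borcea et al., 2009; Anari et al., 2016, 2018). For $K\succ0$, the polynomial $\sum_{|S|=k}\det K_S\prod_{i\in S}z_i$ is real stable. Consequently, it is log-concave on the positive orthant. For every $z>0$, the distribution proportional to its terms has nonpositive pairwise correlations.

**Fact 2** (Edmonds; see Lau et al., 2011). The intersection of two independent set polytopes has 0/1 vertices, and linear optimization over it takes polynomial time. For $x\in P$, the indicator vectors of the tight sets are spanned by those of a chain of tight sets.

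**Fact 3** (Grötschel et al., 1988, Chapters 4 and 6). Suppose that linear optimization over a 0/1 polytope takes polynomial time. Then so do exact line search and the decomposition of a rational point into affinely independent vertices. A concave function on such a polytope, or on a box, can be maximized within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. This holds provided the function has a Hölder constant of polynomial bit length and can be evaluated to any precision in polynomial time.

We also use the following inequalities for $a,b\in[0,1]$:

$$h(a)\le a\big(2+\log\tfrac1a\big)\le2\sqrt a,\qquad|h(a)-h(b)|\le h(|a-b|).\tag{5}$$

## B Auxiliary facts about tilts and the relaxation

### B.1 Covariances: proof of Lemma 1

Part (i) holds because the coordinates of $\mathbf 1_S$ are Bernoulli variables with constant sum.

Let $O=\{i:q_i=1\}$, and let $K'\succ0$ be the Schur complement of $K_O$ in $K$. For $T$ disjoint from $O$, we have $\det K_{O\cup T}=\det K_O\det K'_T$. So, up to the factor $\det K_O\prod_{i\in O}z_i$, the polynomial $g_q$ has the form in Fact 1 on the fractional coordinates of $q$. This gives (ii).

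Since $g_q$ is multi-affine,

$$\operatorname{Diag}(z)\,\nabla^2\log g_q(z)\operatorname{Diag}(z)=L-\operatorname{Diag}(p).$$

Log-concavity now gives (iii). ∎

The same representation expresses $g_q(z)$ through a coefficient of a characteristic polynomial. Derivatives of a multi-affine polynomial are finite differences. Hence $g_q(z)$, $p$ and $L$ can be computed exactly in polynomial time for rational $z$.

### B.2 The function $H$: proof of Lemma 2

**(i)** $J$ is concave, and hence so is $H$. If $\nu$ is supported on subsets of $B$, then $J(\nu)=\log f(B)-\mathrm{KL}(\nu\|\nu_B)$, where $\nu_B(S)=\det K_S/f(B)$ for $S\subseteq B$. This proves the formula. Together with Assumption 1, it also gives $0\le J\le\Gamma$.

**(ii)** Let $q\neq q'$, and let $\nu$ attain $H(q)$. For each $i$, choose a measure $\mu_i\le\nu$ of mass $|q_i-q_i'|$. We take it on sets containing $i$ if $q_i'\le q_i$, and on sets avoiding $i$ otherwise. Enough mass is available because $0\le q'_i\le1$.

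Let $\mu$ be the pointwise maximum of the $\mu_i$. Its mass $\sigma$ is at most $\min\{1,\|q-q'\|_1\}$. Let $q^0$ be its marginal vector. By construction, $q^0+q'-q$ has entries in $[0,\sigma]$, and they sum to $k\sigma$. It is therefore the marginal vector of some measure $\mu'$ of mass $\sigma$ on $k$-sets. Thus $\nu'=\nu-\mu+\mu'$ is a distribution with marginals $q'$.

Write $\nu-\mu=(1-\sigma)\nu_1$ for a distribution $\nu_1$. The standard bounds on the entropy of a mixture give

$$J(\nu)\le(1-\sigma)J(\nu_1)+\sigma\Gamma+h(\sigma),\qquad J(\nu')\ge(1-\sigma)J(\nu_1).$$

Therefore

$$H(q)-H(q')\le\sigma\Gamma+h(\sigma)\quad\text{for some }0\le\sigma\le\min\{1,\|q-q'\|_1\}.\tag{6}$$

The claim follows from (5) and symmetry.

**(iii)** Let $\Delta_q$ be the smallest face of $\Delta$ containing $q$. A distribution $\nu'$ has marginals $p'\in\Delta_q$ exactly when it is supported on $\mathcal S_q$. In that case,

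$$J(\nu')=\log g_q(z)-\langle p',\log z\rangle-\mathrm{KL}(\nu'\|\nu_{q,z}).\tag{7}$$

It follows that

$$\psi(t):=\log g_q(e^t)-\langle t,q\rangle=\max_{p'\in\Delta_q}\big[H(p')+\langle t,p'-q\rangle\big]\ge H(q).$$

By the minimax theorem and (6),

$$\begin{aligned}\min_{\|t\|_\infty\le R}\psi(t)&=\max_{p'\in\Delta_q}\big[H(p')-R\|p'-q\|_1\big]\\&\le H(q)+\max_{\sigma\in[0,1]}\big[h(\sigma)-(R-\Gamma)\sigma\big]\le H(q)+e^{\Gamma-R}.\end{aligned}$$

In particular, $\inf\psi=H(q)$.

The function $\psi$ is convex, with gradient $p-q$ and Hessian $L\preceq I$. Hence $\|p-q\|_2^2\le2(\psi(t)-H(q))$. Take $R=\Gamma+\lceil\log(4/\eta^2)\rceil$. By Fact 3, we can find a rational $z$ with $\psi(\log z)\le H(q)+\eta^2/2$. This proves both claims. ∎

### B.3 Moving the marginals: proof of Lemma 3

Let $\nu=\nu_{q,z}$ and $X(S)=\langle\xi,\mathbf 1_S-p\rangle$. Then $\mathbb E_\nu X=0$, $\mathbb E_\nu X^2=\xi^\top L\xi$ and $|X|\le\|\xi\|_1\le1/2$. Thus $\nu'=(1+\alpha X)\nu$ is a distribution, and its marginals are $p+\alpha y$.

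For $|a|\le1/2$, we have $(1+a)\log(1+a)\le a+a^2/2+|a|^3$. Therefore

$$\mathrm{KL}(\nu'\|\nu)\le\tfrac{\alpha^2}2\xi^\top L\xi+\alpha^2\|\xi\|_1^3 .$$

Identity (7) gives $H(p)=\log g_q(z)-\langle p,\log z\rangle$. Applying (7) to $\nu'$ and using $H(p+\alpha y)\ge J(\nu')$ completes the proof. ∎

### B.4 The relaxation: proof of Lemma 4

**Integrality.** Replace each element of $\mathcal M$ by two parallel copies, with coordinates $q_i$ and $x_i-q_i$. Intersect the resulting independent set polytope with that of the matroid allowing at most $k$ first copies and any number of second copies. In these coordinates, $Q$ is the face $q([n])=k$ of the intersection. By Fact 2, $Q$ is integral and admits polynomial-time linear optimization.

**Continuity.** On the triangle $0\le q_i\le x_i\le1$, the partial derivatives of $q_i\log x_i$ in $x_i$ and $q_i$ are bounded in absolute value by $1$ and $\log(1/q_i)$. Along a segment of $\ell_\infty$-length $\varepsilon$, this term therefore changes by at most

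$$\varepsilon+\int_0^\varepsilon\log(1/a)\,da\le2\sqrt\varepsilon.$$

Combining this with Lemma 2(ii) and (5), each $\Psi\in\{H,G,\Phi_1,\Phi_2\}$ satisfies, on its domain,

$$|\Psi(\omega)-\Psi(\omega')|\le\Lambda\|\omega-\omega'\|_\infty^{1/2}.\tag{8}$$

**Concavity.** For $q\in\Delta\cap(0,1)^n$, the polynomial $g=g_q$ does not depend on $q$. Substituting $e^{t_i}=q_iz_i$ in $H(q)=\inf\psi$ gives

$$H(q)+\sum_iq_i\log q_i=\inf_{z>0}\big[\log g(q_1z_1,\dots,q_nz_n)-\langle q,\log z\rangle\big].$$

The right side is concave in $q$ by Fact 1. By continuity, the left side is concave on all of $\Delta$. Adding the jointly concave terms $q_i\log(x_i/q_i)$ yields $G$.

**Value.** Take $x=\mathbf 1_B$ for an optimal base $B$. Lemma 2(i) gives $\max_QG\ge\log\mathrm{OPT}$. Fact 3, Lemma 2(iii) and (8) provide the approximate maximizer. ∎

### B.5 Free directions: proof of Lemma 5

Take a chain $\emptyset=T_0\subset T_1\subset\dots\subset T_l$ as in Fact 2, and put $C_s=(T_s\setminus T_{s-1})\cap F$. The subspace $U(x)$ is defined by the equations $u(C_s)=0$.

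The sets $C_s$ are disjoint, and each $x(C_s)$ is an integer. So every nonempty $C_s$ has at least two elements, and there are at most $m/2$ nontrivial equations. If there are exactly $m/2$, the sets $C_s$ cover $F$, and $u(F)=0$ on $U(x)$. ∎

## C Directions of positive curvature

Both theorems rest on the following lemma.

**Lemma 8.** *Let $A\succeq0$, and let $E$ be diagonal and positive definite. Suppose that the quadratic form of $A-E$ is nonnegative on a subspace of dimension $l$. Then there is a subspace $Y\subseteq\operatorname{range}A$ with $\dim Y\ge l$ such that every $y\in Y$ equals $A\xi$ for some $\xi$ with*

$$\xi^\top E\xi\le\xi^\top A\xi\le y^\top E^{-1}y .\tag{9}$$

*Proof.* By the Courant–Fischer theorem, $\tilde A=E^{-1/2}AE^{-1/2}$ has at least $l$ eigenvalues that are at least one. Let $Z$ be the span of their eigenvectors, and put $Y=E^{1/2}\tilde AZ$. For $\zeta\in Z$, take $\xi=E^{-1/2}\zeta$, so that $y=A\xi=E^{1/2}\tilde A\zeta$. Then (9) reads $\zeta^\top\zeta\le\zeta^\top\tilde A\zeta\le\zeta^\top\tilde A^2\zeta$, which holds on $Z$. ∎

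If $E=\operatorname{Diag}(1/c(p_i))$, then (9) implies $\|\xi\|_2\le\max_ic(p_i)\|y\|_2$. So any nonzero vector of $Y\cap W$ gives a $c$-admissible $\xi$.

### C.1 Many fractional coordinates: proof of Theorem 1

Put

$$E=\operatorname{Diag}\Big(\frac{p_i}{1+6p_i}\Big),\qquad D=\operatorname{Diag}\Big(\frac{6p_i^2}{1+6p_i}\Big),\qquad N=\operatorname{Diag}(p)-A .$$

Then $E_{ii}=1/c_1(p_i)$ and $A-E=D-N$. The matrix $N$ is positive semidefinite with $N_{ii}=p_i^2$, so

$$\operatorname{tr}\big(D^{-1/2}ND^{-1/2}\big)=\sum_i\Big(\frac16+p_i\Big)<\frac m6+\frac m3=\frac m2 .$$

Hence fewer than $m/2$ eigenvalues of $D^{-1/2}ND^{-1/2}$ exceed one. It follows that $A-E$ is nonnegative on a subspace of dimension greater than $m/2$. The subspace $Y$ of Lemma 8 satisfies $\dim Y+\dim W>m$, so $Y\cap W\ne\{0\}$. ∎

### C.2 Few fractional coordinates: proof of Theorem 2

We start with a general observation. Let $A'$ be a symmetric $l\times l$ matrix with positive diagonal, nonpositive off-diagonal entries and nonnegative row sums. Let $E'=\frac12\operatorname{Diag}(A'_{ii})$.

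Take a maximum cut of the graph with edge weights $|A'_{ij}|$, and let $T$ be its larger side. Moving one vertex cannot improve the cut, so for $i\in T$,

$$\sum_{j\in T\setminus\{i\}}|A'_{ij}|\le\frac12\sum_{j\ne i}|A'_{ij}|\le\frac12A'_{ii}.$$

The principal submatrix of $A'-E'$ on $T$ is thus diagonally dominant, and hence positive semidefinite. So Lemma 8 applies to $(A',E')$ and gives a subspace of dimension at least $\lceil l/2\rceil$.

Apply this observation to $A$, for which $E_{ii}=A_{ii}/2=1/c_2(p_i)$. We obtain $Y\subseteq\operatorname{range}A$ with $\dim Y\ge m/2$.

**Case 1: $\dim W>m/2$.** Then $Y\cap W\ne\{0\}$.

**Case 2: $\dim W=m/2$ and $A\mathbf 1=0$.** Both $Y$ and $W$ lie in $\mathbf 1^\perp$, which has dimension $m-1$. Again $Y\cap W\ne\{0\}$.

**Case 3: $\dim W=m/2$ and $b:=A\mathbf 1\ne0$.** Here $m$ is even. Let $\beta=\mathbf 1^\top b>0$, and apply the observation to

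$$\hat A=\begin{pmatrix}A&-b\\-b^\top&\beta\end{pmatrix},$$

whose rows sum to zero. We obtain a subspace $\hat Y\subseteq\operatorname{range}\hat A$ of dimension at least $m/2+1$.

Both $\hat Y$ and $W\times\{0\}$ lie in the $m$-dimensional space $\mathbf 1^\perp\subset\mathbb R^{m+1}$. So they share a nonzero vector $(y,0)=\hat A(\zeta,\zeta_0)$, where $(\zeta,\zeta_0)$ satisfies (9) for $\hat A$.

Set $\xi=\zeta-\zeta_0\mathbf 1$. Since $\hat A\mathbf 1=0$, we have $A\xi=y$, and (9) gives

$$\zeta^\top E\zeta\le(\zeta,\zeta_0)^\top\hat A(\zeta,\zeta_0)=\xi^\top A\xi\le y^\top E^{-1}y .$$

This proves the first inequality in (3), and shows that $\|\zeta\|_2\le\max_ic_2(p_i)\|y\|_2$. The last row of $\hat A$ gives $\zeta_0=b^\top\zeta/\beta$, which is a weighted average of the entries of $\zeta$. Hence $\|\xi\|_\infty\le2\|\zeta\|_\infty$, and the second inequality follows. ∎

## D Analysis of the algorithm

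### D.1 Switching offsets: proof of Lemma 6

Since $q\le x'\le x$, we have $(x',q)\in Q$. Let $\varphi(a)=3a^2+2h(a)$. Using $q_i\log x_i\le0$ and $q_i^2\le q_i$,

$$\Phi_1(x,q)-\Phi_2(x',q)\le\sum_{i\in F}\varphi(q_i)+3\sum_{i\notin F}q_i .\tag{10}$$

The function $\varphi$ is concave, because $\varphi''\le6-8$. Let $\beta+\lambda a$ be its tangent at $1/3$. Then $\beta\ge\varphi(0)=0$ and $\lambda=2+2\log2\ge3$. The right side of (10) is therefore at most

$$3k\beta+\lambda k=3k\,\varphi(1/3)=(1+6\log3-4\log2)\,k<4.82\,k .$$

If $r=k$, then $x=q$ throughout $Q$, and we can retain the terms $q_i\log q_i$. Inequality (10) then holds with $\varphi$ replaced by

$$\tilde\varphi(a)=\varphi(a)+a\log a+\tfrac1{10}a(1-a).$$

This function is concave, since $\tilde\varphi''(a)=5.8-\frac1a-\frac2{1-a}\le5.8-(1+\sqrt2)^2<0$. Also $\tilde\varphi(0)=0$ and $\tilde\varphi'(1/3)>3.3$. The same argument gives the bound $3k\,\tilde\varphi(1/3)<3.79\,k$. ∎

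### D.2 One step: proof of Lemma 7

**Invariants.** At line 5, every $q_i$ lies in $\{0,1\}\cup[\delta,1-\delta]$. For $i\in F$, we have $0<q_i\le x_i<1$, so $q_i\in[\delta,1-\delta]$.

In the second phase, every $i$ satisfies $x_i=q_i$ or $x_i=1$. Line 3 establishes this property, and line 2 and the move in line 8 preserve it. Snap and Grid preserve it because both conditions are tight inequalities of $Q$.

On $[\delta/2,1-\delta/2]$, both functions $c_j$ satisfy $c_j\le8/\delta$ and $|c_j'|\le8/\delta^2$. This interval contains $p_i$ for every $i\in F$.

**Existence of $\xi$.** Let $A=L_F$ and $W=\{w\in\mathbb R^F:(x_iw_i/q_i)_{i\in F}\in U(x)\}$.

- In the first phase, $|F|>3k\ge3p(F)$. Theorem 1 applies by Lemmas 1(iii) and 5.
- In the second phase, $W=U(x)$. Lemma 1(i)–(ii) gives $A\mathbf 1\ge0$, and Theorem 2 applies by Lemma 5.

In either phase we obtain a $c_j$-admissible $\xi$. By (3), $\|\xi\|_2^2\le256\,n\|y\|_2^2/\delta^2$. Since $y\ne0$, this gives $\kappa\|\xi\|_2^2<\frac1{10}\|y\|_2^2$, and (4) follows.

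Condition (4) says that a rational quadratic form is positive at a point of a rational subspace. Symmetric Gaussian elimination finds a rational such point in polynomial time. We rescale it to have $\|\xi\|_1=\rho$.

The quantity in line 7 is linear in $\xi$ and involves only rationals and their logarithms. Computing it within $\eta$ determines a valid sign.

**Feasibility.** We have $y([n])=0$, and $y_i=0$ whenever $q_i\in\{0,1\}$. Since $|L_{il}|\le1/4$, also $\|y\|_\infty\le\rho/4$. Hence $q+\alpha y\in\Delta$ for all $\alpha\in[0,1]$.

On $F$, the move preserves the ratio $q_i/x_i\le1$. Outside $F$, either $x_i=1$ or $x_i=q_i=y_i=0$. So the new point lies in $Q$ whenever $x+\alpha u\in P$.

**Progress.** For $i\in F$ and $\alpha\in[0,1]$, the point $q_i+\alpha y_i$ lies in $[\delta/2,1-\delta/2]$ and is within $\rho$ of $p_i$. Since $8\rho/\delta^2\le1/10$, inequality (4) gives

$$\begin{aligned}\theta''(\alpha)&\ge\sum_{i\in F}c_j(q_i+\alpha y_i)y_i^2+\tfrac15\|y\|_2^2\\&\ge\sum_{i\in F}c_j(p_i)y_i^2+\tfrac1{10}\|y\|_2^2\\&\ge\xi^\top L\xi+\kappa\rho^2/n=\xi^\top L\xi+4\rho^3 .\end{aligned}$$

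Lemma 3 and two applications of (8) give

$$H(q+\alpha y)-H(q)\ge-\alpha\langle y,\log z\rangle-\tfrac{\alpha^2}2\xi^\top L\xi-\alpha^2\rho^3-2\Lambda\sqrt\eta .$$

Add the Taylor bound for $\theta$ and use line 7. The move increases $\Phi_j$ by at least $\alpha^2\rho^3-\eta-2\Lambda\sqrt\eta$. By (8), Grid costs at most $\Lambda\sqrt\eta$. The total error is at most $4\Lambda\sqrt\eta=\rho^3/2$. ∎

### D.3 Positive definite kernels: proof of Theorem 3

**Snaps.** Once $q_i$ is integral, it never changes. So there are at most $n$ snaps. By (8), they and their Grid operations cost at most $2n\Lambda\sqrt\delta=0.01$ in total. Line 2 does not change the current potential.

**Short steps.** Consider the dimension of the smallest face of $P$ containing $x$. Snap, Grid and line 8 keep tight constraints tight, so they never increase it. A step with $\alpha<1$ makes a new constraint tight, so it decreases the dimension.

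Only lines 2 and 3 can increase the dimension. A zero coordinate of $x$ stays zero, so these lines change $x$ at most $n+1$ times. There are therefore at most $n(n+2)$ short steps. By Lemma 7, they cost at most $n(n+2)\rho^3/2<0.01$ in total.

**Running time.** A step with $\alpha=1$ gains at least $\rho^3/2$. By (8), $\Phi_j$ varies by at most $\Lambda$ on $Q$. Each phase thus has at most $2(\Lambda+1)/\rho^3$ full steps, which is polynomial in the input size.

Grid keeps the bit length of $(x,q)$ below a fixed polynomial. Each iteration then takes polynomial time, by Lemma 2(iii), Fact 3 and Appendix D.2.

**Value.** Initially, $\Phi_1\ge G\ge\log\mathrm{OPT}-0.01$. At termination, $x$ is the indicator vector of an independent set, and $\operatorname{supp}q\subseteq\operatorname{supp}x\subseteq B$. By Lemma 2(i),

$$\Phi_2(x,q)=H(q)+\tfrac1{10}\|q\|_2^2\le\log f(B)+0.1\,k .$$

Combining these bounds with Lemma 6,

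$$\log f(B)\ge\log\mathrm{OPT}-4.82\,k-0.1\,k-0.03\ge\log\mathrm{OPT}-4.95\,k .\tag{11}$$

If $r=k$, then (11) holds with $3.95$ in place of $4.95$.

### D.4 General kernels: end of the proof of Theorem 3

If $k=n$, there is only one base. Otherwise, clear denominators so that $K$ is an integer matrix. If $\mathrm{OPT}=0$, every base is optimal, so assume that $\mathrm{OPT}\ge1$.

Let $\tau=10^{4k}\,2^n\det(I+K)$. The matrix $\tau K+I$ has polynomial bit length and satisfies Assumption 1. Run Algorithm 1 on it, and let $\tilde f$ denote its objective. For $|S|=k$,

$$\det(K_S+I/\tau)=\sum_{T\subseteq S}\tau^{|T|-k}\det K_T .$$

Since $\sum_{T\subseteq[n]}\det K_T=\det(I+K)$, every set $B$ satisfies

$$0\le\tau^{-k}\tilde f(B)-f(B)\le2^n\det(I+K)/\tau=10^{-4k}.$$

By (11), the returned base has

$$f(B)\ge\big(e^{-4.95k}-10^{-4k}\big)\mathrm{OPT}\ge e^{-5k}\,\mathrm{OPT},$$

where we used $e^{-4.95k}-e^{-5k}\ge0.05\,e^{-5k}\ge10^{-4k}$. For $r=k$, the same calculation gives $f(B)\ge e^{-4k}\,\mathrm{OPT}$. ∎
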